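# The Price of the Averaging Jump: Tight Rates for Variance-Reduced Muon with Local Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

DisMUSE combines local Muon steps, periodic averaging and a recursive variance-reduced momentum. With $K$ nodes and $T$ iterations, it converges at rate $O((KT)^{-1/3})$ when the communication period $\tau$ is fixed. Its analysis charges a factor $4\tau-3$ for the jump that each model makes when it is averaged. We ask whether this charge is real, and show that it is. For $R=T/\tau$ rounds, we determine the worst-case nuclear-norm stationarity of optimally tuned DisMUSE up to absolute constants:
$$
\sqrt d\left[\Big(\frac{L\Delta}{R}\Big)^{1/2}+\Big(\frac{L\Delta\sigma\sqrt\tau}{KT}\Big)^{1/3}+\Big(\frac{L^2\Delta^2\delta}{KR^2}\Big)^{1/5}\right].
$$
Here $d$ is the smaller matrix dimension, and $L,\Delta,\sigma,\delta$ measure smoothness, initial gap, noise and heterogeneity. Thus every unbounded period destroys the $(KT)^{-1/3}$ rate, even on identically distributed data. On heterogeneous data, no amount of local work brings the number of rounds below order $\epsilon^{-5/2}/\sqrt K$. Both losses disappear when the jump is spread over the following round. Finally, we prove polynomial losses for the Euclidean counterpart, local STORM, whether its estimator includes the jump or skips it.

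## 1 Introduction

Local steps and variance reduction address different costs of distributed training. Local steps save communication, and recursive estimators such as STORM [2] save samples. Qin, Zhang, Liang and Liu [1] combine both with the orthogonalized updates of Muon [3]. Their method, DisMUSE, finds an $\epsilon$-stationary point with $O(\epsilon^{-3}/K)$ samples per node. Because the period is fixed, the number of rounds is of the same order.

One would like to let the period grow until only $O(\epsilon^{-2})$ rounds remain. The obstacle in [1] is a single estimate. STORM accumulates variance in proportion to the sum of the *squared* displacements of its query point. The local steps of a round contribute order $\tau$ to this sum, but the one jump to the averaged model can contribute order $\tau^2$. This suggests the following question.

> Does the averaging jump really degrade variance reduction, or is its cost an artifact of the proof?

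There are three reasons to suspect an artifact. **First**, nodes with the same data distribution start each round with the same model and momentum, so their models might stay close. **Second**, the jump noise has mean zero, so it might average out along the trajectory. **Third**, the stepsize and momentum can be retuned as the period grows.

We show that none of these effects removes the cost. Our contributions are as follows.

- **The Exact Order of DisMUSE:** We prove matching upper and lower bounds in $K,T,\tau,d,L,\Delta,\sigma$ and $\delta$, optimized over all constant parameters. The central hard instance is a two-variable quadratic with multiplicative noise, shared by all nodes.

- **DisMUSE without the Jump:** We move the query point to the averaged model gradually. With the same messages and the same number of gradient evaluations per step, this gives $O(\epsilon^{-3}/K)$ samples per node and $O(\epsilon^{-2})$ rounds simultaneously.

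- **The Jump in Euclidean Local STORM:** Without orthogonalization, the jump still multiplies the squared error by order $\tau$ under the customary parameter scaling. Omitting it from the estimator instead creates a bias that does not vanish.

## 2 Related Work

**1) Variance-Reduced and Federated Muon:** Momentum variance reduction for centralized Muon is analyzed in [4], among other works. Takezawa et al. [5] show that averaging local Muon updates can stall on heterogeneous data, and correct this with control variates. Zhang et al. [6] give related counterexamples for decentralized methods. The closest work is [1], which accounts for the jump and proves upper bounds. Our upper bound follows its argument, with a sharper treatment of the noise in the momentum disagreement. The lower bounds are our main contribution.

**2) Local Steps with Recursive Estimators:** In Euclidean geometry, $\epsilon^{-3}$ samples are necessary under mean-square smoothness [7]. The methods of [8, 9] attain this order with $O(\epsilon^{-2})$ rounds. They continue from one node's local iterate rather than from an average. STEM [10] averages both models and STORM estimators, and we discuss it in Section 6. Local MixVR [11] combines local updates with STORM at averaged query points. The idea of querying at a slowly moving point, which we use in Section 5, is familiar from anytime averaging [12].

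**3) Lower Bounds for Specific Algorithms:** Lower bounds for local SGD appear in [13, 14]. They concern client drift and iterate bias, and do not involve a recursive estimator. We reuse three known devices: the reduction of Muon to sign descent on diagonal matrices (see [15]), skewed noise against sign methods [16], and the gap between the mean and the median of client gradients [17].

## 3 Problem Statement and Preliminaries

### 3.1 Distributed Matrix-Valued Optimization

We minimize $f=\frac1K\sum_{k=1}^Kf^{(k)}$ over $W\in\mathbb R^{m\times n}$, where $f^{(k)}(W)=\mathbb E f^{(k)}(W;\xi)$. Put $d=\min\{m,n\}$. Samples are independent across nodes and times. As in [1], the following hold for all $W,W'$ and $k$.

**Assumption 1 (Smoothness).** $\mathbb E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W';\xi)\|_F^2\le L^2\|W-W'\|_F^2$.

**Assumption 2 (Bounded variance).** Sample gradients are unbiased, and $\mathbb E\|\nabla f^{(k)}(W;\xi)-\nabla f^{(k)}(W)\|_F^2\le\sigma^2$.

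**Assumption 3 (Bounded heterogeneity).** $\frac1K\sum_k\|\nabla f^{(k)}(W)-\nabla f(W)\|_F^2\le\delta^2$.

Fix $L,\sigma,\Delta>0$ and $\delta\ge0$. Let $\mathcal P$ consist of the problems and starting points that satisfy these assumptions and $f(W_0)-\inf f\le\Delta$. A bar denotes an average over nodes. The horizon is $T=R\tau$, and the performance measure is
$$
\mathrm{Err}=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar W_t)\|_* .
$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

### 3.2 Orthogonalization and the Recursive Estimator

If $M=U\Sigma V^\top$ is a compact singular value decomposition, then $\mathrm{Orth}(M)=UV^\top$. We set $\mathrm{Orth}(0)=0$.

Let $\beta\in(0,1)$ and $a=1-\beta$. When its query point moves from $P_t^{(k)}$ to $P_{t+1}^{(k)}$, node $k$ draws one sample and forms
$$
\widetilde M_{t+1}^{(k)}=\nabla f^{(k)}(P_{t+1}^{(k)};\xi_{t+1}^{(k)})+\beta\big(M_t^{(k)}-\nabla f^{(k)}(P_t^{(k)};\xi_{t+1}^{(k)})\big).\tag{1}
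$$

### 3.3 Key Challenges in Proving a Lower Bound

**Challenge 1) Separating Identical Nodes:** When $a$ is small, the noise accumulated in the shared momentum exceeds the noise added within one round. Nodes can separate only if something keeps the shared momentum near zero. We use a coordinate with weak curvature, of order $\tau^{-1/2}$. Orthogonalization still moves this coordinate at full speed.

**Challenge 2) Symmetry of Sample Hessians:** Suppose a jump in the weak coordinate injects noise into a second coordinate. Then jumps in the second coordinate inject noise back, which could stop the nodes from separating. We make the second coordinate stiff and show that its jumps are smaller by a factor $\sqrt\tau$.

**Challenge 3) Covering Every Tuning:** A short memory forgets old jumps, and a small stepsize shortens them. Each choice must be defeated by a separate instance at the matching scale.

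## 4 The Exact Order of DisMUSE

**1) Algorithm Description:** We consider the full-rank method of [1] with exact orthogonalization.

> **Algorithm 1 (DisMUSE).** All nodes start at $W_0$. Their common momentum $M_0$ is the average of $B_0$ sample gradients per node. For $t=0,\dots,T-1$:
>
> 1. Set $Y_{t+1}^{(k)}=W_t^{(k)}-\eta\,\mathrm{Orth}(M_t^{(k)})$.
> 2. Set $W_{t+1}^{(k)}=\bar Y_{t+1}$ if $\tau\mid t+1$, and $W_{t+1}^{(k)}=Y_{t+1}^{(k)}$ otherwise.
> 3. Compute (1) with $P=W$.
> 4. Set $M_{t+1}^{(k)}=\frac1K\sum_j\widetilde M_{t+1}^{(j)}$ if $\tau\mid t+1$, and $M_{t+1}^{(k)}=\widetilde M_{t+1}^{(k)}$ otherwise.

**2) Convergence Analysis:** Define $\epsilon_\star=\max\{\epsilon_1,\epsilon_2,\epsilon_3\}$, where
$$
\epsilon_1=\Big(\frac{L\Delta}{R}\Big)^{1/2},\qquad
\epsilon_2=\Big(\frac{L\Delta\sigma\sqrt\tau}{KT}\Big)^{1/3},\qquad
\epsilon_3=\Big(\frac{L^2\Delta^2\delta}{KR^2}\Big)^{1/5}.
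$$

**Theorem 1 (Tight rate).** *There are an absolute constant $C_0$ and a number $R_0$, depending only on $\sigma^2/(L\Delta)$ and $\delta^2/(L\Delta)$, with the following property. If $d\ge2$, $K\ge3$, $\tau\ge5$ and $R\ge\max\{C_0K,R_0\}$, then Algorithm 1 satisfies*
$$
c\sqrt d\,\epsilon_\star\ \le\ \inf_{\eta,\beta,B_0}\ \sup_{\mathcal P}\ \mathrm{Err}\ \le\ C\sqrt d\,\epsilon_\star .
$$
*The upper bound is attained by*
$$
\eta=\frac{\Delta}{\sqrt d\,T\epsilon_\star},\qquad a=\frac{(\epsilon_1/\epsilon_\star)^4}{K\tau},\qquad B_0=\Big\lceil\frac{\sigma^2}{K\epsilon_\star^2}\Big\rceil .
$$

The proof is in Appendix A. There is no upper restriction on $\tau$. Since $\|A\|_*\le\sqrt d\|A\|_F$, the Frobenius criterion of [1] has the lower bound $c\epsilon_\star$.

Fix $d,L,\Delta,\sigma$. Within the range of the theorem, the number of rounds needed for accuracy $\epsilon$ is
$$
\Theta\Big(\frac1{\epsilon^2}+\frac1{K\sqrt\tau\,\epsilon^3}+\frac{\sqrt\delta}{\sqrt K\,\epsilon^{5/2}}\Big).\tag{2}
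$$
This has two consequences.

First, the error is at least of order $\tau^{1/6}(KT)^{-1/3}$, even when $\delta=0$. The restriction to bounded $\tau$ in [1, Theorem 1] is therefore necessary. DisMUSE cannot save more than a constant factor in communication while keeping its sample complexity.

Second, the last term of (2) does not depend on $\tau$. By comparison, the guarantee of [5], which uses ordinary momentum, tends to $O(\epsilon^{-2})$ rounds as $\tau\to\infty$, given accurate initialization. For long rounds on heterogeneous data, the variance-reduced method is thus the slower one in the worst case.

## 5 DisMUSE with Gradual Averaging

**1) Algorithm Description:** We change only the query points in step 3. Write $t=s+\ell$, where $\tau\mid s$ and $0\le\ell<\tau$, and set
$$
P_t^{(k)}=W_t^{(k)}+\Big(1-\frac\ell\tau\Big)\big(Y_s^{(k)}-\bar W_s\big),\qquad Y_0^{(k)}=W_0.\tag{3}
$$
The query point now covers the jump in $\tau$ equal pieces. Each node stores one additional matrix.

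**2) Convergence Analysis:**

**Theorem 2 (Removing the jump).** *For all $K,R\ge1$ and $\tau\ge2$, there are parameters for which Algorithm 1 with the query points (3) satisfies*
$$
\sup_{\mathcal P}\mathrm{Err}\le C\sqrt d\left[\Big(\frac{L\Delta}{R}\Big)^{1/2}+\Big(\frac{L\Delta(\sigma+\delta)}{KT}\Big)^{1/3}\right].
$$

The proof is in Appendix B. The $(KT)^{-1/3}$ rate now persists up to $\tau\asymp(T/K^2)^{1/3}$, where $R\asymp\epsilon^{-2}$. Other methods, including minibatch STORM, already attain these orders [9]. The role of Theorem 2 is to identify the jump as the cause of both losses in (2).

## 6 The Jump without Orthogonalization

**1) Algorithm Description:** Replace $\mathrm{Orth}$ by the identity in Algorithm 1. Around a synchronization time $s$, there are three natural choices for the pair (old point, new point) in (1).

| Convention | Pair used for $\widetilde M_s^{(k)}$ | Pair used for $\widetilde M_{s+1}^{(k)}$ |
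|---|---|---|
| (A) Early jump, as in [1] | $(W_{s-1}^{(k)},\bar W_s)$ | $(\bar W_s,W_{s+1}^{(k)})$ |
| (B) Late jump | $(W_{s-1}^{(k)},Y_s^{(k)})$ | $(Y_s^{(k)},W_{s+1}^{(k)})$ |
| (C) Skipped jump | $(W_{s-1}^{(k)},Y_s^{(k)})$ | $(\bar W_s,W_{s+1}^{(k)})$ |

**2) Convergence Analysis:** Here we use the squared gradient, as is usual for Euclidean methods.

**Theorem 3 (Local STORM).** *Let $m=n=1$ and $L=\sigma=\delta=\Delta=1$. Let $K$ be even and $\tau\ge5$. Suppose that $\eta\tau\le1$ and $C_1/T\le a\le\eta/C_1$, where $C_1$ is a large absolute constant. Then, for every $B_0$,*
$$
\sup_{\mathcal P}\frac1T\sum_{t<T}\mathbb E|f'(\bar W_t)|^2\ \ge\ \frac c{\eta T}+
\begin{cases}c\,\eta^2a\tau^3/K&\text{under (A) and (B)},\\ c\,\eta^2\tau^2&\text{under (C)}.\end{cases}
$$

The proof is in Appendix C. We do not claim matching upper bounds here.

Under the usual STORM condition $a\gtrsim\eta^2/K$, the bound for (A) and (B) is at least of order $(\tau^3/(K^2T^4))^{1/5}$. A squared error of $O((KT)^{-2/3})$ then requires $\tau=O((T/K^2)^{2/9})$. Under (C), the squared error is at least $cR^{-2/3}$, even with exact gradients.

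**Remark (Relation to STEM).** STEM [10] is reported to reach squared error $\widetilde O((KT)^{-2/3})$ with constant batch size and $\tau\asymp(T/K^2)^{1/3}$. The corresponding scalings are $\eta\asymp1/\tau$ and $a\asymp\eta^2/K$. For them, Theorem 3 gives $\Omega(\tau(KT)^{-2/3})$ under (A) and (B), and $\Omega(1)$ under (C). Hence that guarantee fails for each of the three constant-parameter recursions above. We have not traced this discrepancy through the proof in [10], which is stated with a stepsize schedule. Its large-batch regime with bounded $\tau$ is unaffected.

## 7 Conclusion

The averaging jump determines how DisMUSE trades samples for communication. It costs a factor $\sqrt\tau$ in samples, and heterogeneity turns it into an $\epsilon^{-5/2}$ barrier on rounds. Spreading the jump over one round removes both effects. Our lower bounds for DisMUSE concern constant parameters, one sample per step and exact orthogonalization. Time-varying schedules and a fixed number of Newton–Schulz iterations are not covered.

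---

**Proof roadmap.** Lemma 1 is an upper bound for general query points. Lemma 2 reduces lower bounds to two variables. Lemmas 3–6 give hard instances for a small stepsize, a long memory, a short memory and a large stepsize, respectively. Lemma 4 is the main step. Throughout, a *round* consists of the times $s,\dots,s+\tau-1$ with $\tau\mid s$.

## Appendix A. Proof of Theorem 1

**Lemma 1 (General upper bound).** *Put $\hat\eta=\eta\sqrt d$. Suppose $P_0^{(k)}=W_0$, and each $P_t^{(k)}$ is determined before the samples of time $t$ are drawn. Suppose also that, pathwise,*

- *$\|P_t^{(k)}-\bar W_t\|_F\le2\hat\eta\tau$;*
- *$\|P_{t+1}^{(k)}-P_t^{(k)}\|_F\le3\hat\eta$ whenever $\tau\nmid t+1$;*
- *$\frac1T\sum_{t<T}\|P_{t+1}^{(k)}-P_t^{(k)}\|_F^2\le\Gamma\hat\eta^2$.*

*Then*
$$
\mathrm{Err}\le C\sqrt d\left[\frac\Delta{\hat\eta T}+L\hat\eta\tau+L\hat\eta\sqrt{\frac\Gamma{Ka}}+\sigma\sqrt{\frac aK}+a\sigma\sqrt\tau+a\tau\delta+\frac\sigma{\sqrt{KB_0}}\right].\tag{4}
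$$

*Proof.* Duality gives $\langle G,\mathrm{Orth}(M)\rangle\ge\|G\|_*-2\sqrt d\|G-M\|_F$. Applying $L$-smoothness to $\bar W_t$ and telescoping yields
$$
\mathrm{Err}\le\sqrt d\Big[\frac\Delta{\hat\eta T}+\frac{L\hat\eta}2+\frac2{KT}\sum_{t,k}\mathbb E\|\nabla f(\bar W_t)-M_t^{(k)}\|_F\Big].
$$
Let $H_t=\frac1K\sum_k\nabla f^{(k)}(P_t^{(k)})$. We split the last norm at $H_t$ and $\bar M_t$. The first piece satisfies $\|\nabla f(\bar W_t)-H_t\|_F\le2L\hat\eta\tau$.

Let $\zeta_t^{(k)}$ be the gradient noise at $P_t^{(k)}$. Let $Q_t^{(k)}$ be the difference of the two sample gradients computed at time $t$. Then (1) reads
$$
\widetilde M_t^{(k)}=\beta M_{t-1}^{(k)}+a\nabla f^{(k)}(P_t^{(k)})+a\zeta_t^{(k)}+\beta Q_t^{(k)}.\tag{5}
$$
For $e_t=\bar M_t-H_t$, the difference $e_t-\beta e_{t-1}$ is the node average of the conditionally centered variables $a\zeta_t^{(k)}+\beta Q_t^{(k)}$. These are conditionally independent, so
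$$
\mathbb E\|e_t\|_F^2\le\beta^2\mathbb E\|e_{t-1}\|_F^2+\frac{2a^2\sigma^2}K+\frac{2L^2}{K^2}\sum_k\mathbb E\|P_t^{(k)}-P_{t-1}^{(k)}\|_F^2 .
$$
The time average of $\mathbb E\|e_t\|_F^2$ is therefore at most
$$
\frac{\sigma^2}{KB_0}+\frac{2a\sigma^2}K+\frac{2\Gamma L^2\hat\eta^2}{Ka}.
$$

Finally, unroll (5) from the last synchronization and subtract the node average. There are four contributions to $\frac1K\sum_k\mathbb E\|M_t^{(k)}-\bar M_t\|_F$:

- The gradients $\nabla f^{(k)}(\bar W_i)$ contribute at most $a\tau\delta$.
- Moving their arguments to $P_i^{(k)}$ contributes at most $4L\hat\eta\tau$, because $a\sum_i\beta^i\le1$.
- The noises contribute at most $a\sigma\sqrt\tau$, because they are orthogonal in time.
- The differences $Q_i^{(k)}$ contribute at most $6L\hat\eta\tau$.

Adding these bounds proves (4). ∎

The *planar algorithm* is Algorithm 1 on $\mathbb R^2$, with $\mathrm{Orth}$ replaced by the coordinatewise sign. For fixed $\eta,\beta,B_0$, let $\mathcal E$ be its worst-case error, with the assumptions in the Euclidean norm and the error in the $\ell_1$ norm.

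**Lemma 2 (Reduction to the plane).** *Let $d'=\lfloor d/2\rfloor$. Algorithm 1 with stepsize $\eta/\sqrt{d'}$ has worst-case error at least $\sqrt{d'}\,\mathcal E$.*

*Proof.* Let $E_1,E_2$ be the matrices equal to $I_{d'}/\sqrt{d'}$ on two disjoint diagonal blocks and zero elsewhere. They are orthonormal. Composing a planar loss with $W\mapsto(\langle E_1,W\rangle,\langle E_2,W\rangle)$ therefore preserves all assumptions. All momenta lie in the span of $E_1,E_2$, where
$$
\mathrm{Orth}(x_1E_1+x_2E_2)=\sqrt{d'}\sum_i\operatorname{sign}(x_i)E_i,\qquad\|x_1E_1+x_2E_2\|_*=\sqrt{d'}\,\|x\|_1 .\qquad∎
$$

Lemmas 3–6 concern the planar algorithm, with coordinates $(u,v)$, $K\ge3$ and $\tau\ge5$.

**Lemma 3 (Small stepsize).** *If $0<g\le\sqrt{L\Delta}$ and $\eta T\le\Delta/(2g)$, then $\mathcal E\ge g$.*

*Proof.* Give all nodes the same noiseless function of $u$, and start at $0$. Its derivative is $g$ on $[-\Delta/(2g),\infty)$. To the left, the derivative falls to zero with slope $L$ and then stays zero. The initial gap is $\Delta/2+g^2/(2L)\le\Delta$. The iterates never leave the region where the derivative is $g$. ∎

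**Lemma 4 (Jump noise).** *There is an absolute constant $y_0\in(0,1)$ such that, if $y:=K\tau\max\{a,1/T\}\le y_0$, then*
$$
\mathcal E\ge c\min\Big\{\frac{L\eta\tau}{\sqrt y},\ \frac\sigma{R^{1/4}}\Big\}.
$$
*The hard instance gives every node the same distribution.*

*Proof.* Until the last step, take stepsize $1$ and the sample loss
$$
F(u,v;\xi)=\tfrac12u^2+\tfrac\lambda2v^2+\xi uv,\qquad\lambda=\tau^{-1/2},\quad\xi\sim\mathcal N(0,1).
$$
Start at $u_0=v_0=\omega\in(0,1]$. Put $S=\tau/\sqrt y$, so that $\tau\le S$ and $aS\le\sqrt y$. We will show that $|\bar u_t|$ is typically of order $S$.

The nodes are exchangeable, and we usually omit their index. Write the momentum as $(M_t,N_t)=(u_t+p_t,\ \lambda v_t+q_t)$. Put
$$
U_t=u_{t+1}-\beta u_t,\qquad V_t=v_{t+1}-\beta v_t .
$$
Both are known before $\xi_{t+1}$ is drawn. Equation (1) becomes
$$
p_{t+1}=\beta p_t+\xi_{t+1}V_t,\qquad q_{t+1}=\beta q_t+\xi_{t+1}U_t,\tag{6}
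$$
with the right sides averaged over nodes when $\tau\mid t+1$. Initially, $p_0=q_0=\omega\bar\xi_0$, where $\bar\xi_0$ is the mean of the initial samples.

Almost surely, $M_t\ne0$ for all $t$. Indeed, all positions lie in the countable set $\omega+\mathbb Q$. For each fixed sequence of positions, $M_t$ is an affine function of the Gaussian samples, with coefficient $\beta^t\omega\neq0$ on $\bar\xi_0$.

For a process $X$, define $[X]_r=(\frac1T\sum_{t<T}\mathbb E|X_t|^r)^{1/r}$. All such norms below are finite, since $|u_t|,|v_t|\le T+1$.

*Step 1: moment bounds.* We claim that
$$
[u]_4,\ [v]_4,\ [p]_4,\ [q]_4/\lambda\ \le CS,\qquad [V]_2^2\le C\tau,\qquad[U]_2^2\le C.\tag{7}
$$
We use Burkholder's inequality in the following form: for martingale differences $X_i$,
$$
\Big\|\max_n\Big|\sum_{i\le n}X_i\Big|\Big\|_{L^4}^2\le C\sum_i\|X_i\|_{L^4}^2 .
$$
Let $\Sigma_V(r)$ be the sum of $\|V_t\|_{L^4}^2$ over round $r$, and let $\Sigma_V$ be its root mean square over rounds. Define $\Sigma_U$ likewise. Innovations from completed rounds have been averaged over nodes. Hence, for $t$ in round $r$,
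$$
\|p_t\|_{L^4}^2\le C\Big(1+\Sigma_V(r)+\frac1K\sum_{j<r}\beta^{2\tau(r-1-j)}\Sigma_V(j)\Big).
$$
We have $K^{-1}\sum_{j<R}\beta^{2\tau j}\le2/y$. Young's convolution inequality, and the same argument for $q$, give
$$
[p]_4^2\le C(1+\Sigma_V/y),\qquad[q]_4^2\le C(1+\Sigma_U/y).\tag{8}
$$

Put $Z=1+a([u]_4+[v]_4)$, and write $V_t=(v_{t+1}-v_t)+av_t$. The displacement is at most $1$ at a local step and at most $2\tau$ at a synchronization. Thus $\Sigma_V\le C\tau^2Z^2$. If the last term of each round is omitted, the bound improves to $C\tau Z^2$.

The coordinate $u$ makes smaller jumps. Consider two nodes $j,k$ in a round starting at $s$. If $u_t^{(j)}-u_t^{(k)}>|p_t^{(j)}-p_t^{(k)}|$, then $M_t^{(j)}>M_t^{(k)}$, so the next step does not increase $u^{(j)}-u^{(k)}$. In any case, the step increases this difference by at most $2$. By induction and symmetry,
$$
|u_t^{(j)}-u_t^{(k)}|\le2+\max_{s\le i\le t}|p_i^{(j)}-p_i^{(k)}|\qquad(s\le t<s+\tau).
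$$
The process $\beta^{s-i}(p_i^{(j)}-p_i^{(k)})$ is a martingale that starts at zero and involves only local steps. Also $\beta^\tau\ge1/2$. Burkholder's inequality and the improved bound above give $\Sigma_U\le C\tau Z^2$. By (8),
$$
[p]_4\le CSZ,\qquad[q]_4\le C\lambda SZ .
$$

To pass from errors to positions, note that $z'=z-\operatorname{sign}(z-b)$ satisfies
$$
|z'|^5\le|z|^5-z^4+6(|b|+2)^4.
$$
Indeed, if $|z|>|b|$ and $|z|\ge1$, then $|z'|=|z|-1$. Otherwise $|z|\le|b|+1$ and $|z'|\le|z|+1$. Averaging the models does not increase the node mean of $|z|^5$. Telescoping with $b=-p_t$ and with $b=-q_t/\lambda$ gives $[u]_4+[v]_4\le CSZ$.

Consequently $Z\le1+C\sqrt y\,Z$. For small $y_0$ this gives $Z\le2$, and (7) follows.

*Step 2: the momenta are usually small.* For $H>0$, let $\phi(x)=\sqrt{H^2+x^2}$ and $\psi_H(x)=|x|/\phi(x)$. The function $\phi$ is convex, with $|\phi'|\le1$ and $\phi''\le1/H$. By (6),
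$$
N_{t+1}=N_t-\lambda\operatorname{sign}(N_t)-aq_t+\xi_{t+1}U_t,\tag{9}
$$
again averaged over nodes at synchronizations. Jensen's inequality and Taylor's theorem give
$$
\mathbb E\phi(N_{t+1})\le\mathbb E\phi(N_t)-\lambda\mathbb E\psi_H(N_t)+a\mathbb E|q_t|+\frac{\lambda^2+\mathbb EU_t^2}{2H}.
$$
The same holds for $M$, with $(1,p,V)$ in place of $(\lambda,q,U)$. Now telescope, using (7), $H\le\phi(x)\le H+|x|$ and $1/(\lambda T)\le y$. We obtain
$$
[\psi_H(N)]_1\le C\Big(\sqrt y+\frac{\sqrt\tau}H\Big),\qquad[\psi_H(M)]_1\le C\Big(\sqrt y+\frac\tau H\Big).\tag{10}
$$
Take $H=Sy^{1/4}$ in the second inequality. The time-averaged probability of $|M_t|>H$ is then at most $Cy^{1/4}$. Since $[M]_2\le CS$, Cauchy–Schwarz gives
$$
[M]_1\le CSy^{1/8}.\tag{11}
$$

Call the round starting at $s$ *good* if
$$
|N_s|\le H_0\sqrt\tau\quad\text{and}\quad a(|u_s|+|v_s|+\tau)\le\tfrac12 .
$$
By (7) and (9), the average of $\mathbb E|N_t-N_s|$, with $s$ the start of the round containing $t$, is at most $C\sqrt\tau$. Since $\psi_H$ is $1/H$-Lipschitz, the first bound in (10) also holds on average over round starts. Also, $a(|u_s|+|v_s|+\tau)$ has average expectation at most $C\sqrt y$.

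Fix a large absolute $H_0$ and take $y_0$ small. By Markov's inequality, the expected number of rounds that are not good is at most $R/10$.

*Step 3: in a good round, the nodes separate.* Condition on the history at the start $s$ of a good round. At its local steps, $|V_t|\le3/2$ and $1/2\le|U_t|\le3/2$. For $\ell<\tau$,
$$
N_{s+\ell}=\beta^\ell N_s+\sum_{i<\ell}\beta^{\ell-1-i}\big(\lambda V_{s+i}+\xi_{s+i+1}U_{s+i}\big).
$$
Consider one node, and put $\Theta=\frac1{\tau-2}\sum_{\ell=1}^{\tau-2}\operatorname{sign}(N_{s+\ell})$.

Let $\mathbb P_\pm$ be the law under which this node's samples $\xi_{t+1}$ at the local steps are Gaussian with variance $1$ and conditional mean $\pm D\operatorname{sign}(U_t)/\sqrt\tau$. Under $\mathbb P_\pm$, the variable $\pm N_{s+\ell}$ is at least
$$
\frac{D\ell}{4\sqrt\tau}-\big(H_0+\tfrac32\big)\sqrt\tau
$$
plus a centered variable of variance at most $9\tau/4$. For a large absolute $D$, Chebyshev's inequality makes it positive with probability at least $0.99$ whenever $\ell\ge(\tau-2)/100$. It follows that $\mathbb E_\pm[1\mp\Theta]\le0.04$, and so $\mathbb P_\pm(\pm\Theta\ge\frac12)\ge0.9$.

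The Gaussian likelihood ratio satisfies $\mathbb E(d\mathbb P_\pm/d\mathbb P)^2\le e^{D^2}$. By Cauchy–Schwarz, each of the events $\Theta\ge\frac12$ and $\Theta\le-\frac12$ has probability at least $0.81e^{-D^2}$ under the original law. Hence $v_{s+\tau-1}$ has conditional variance at least $c\tau^2$.

The nodes are conditionally independent and identically distributed until time $s+\tau-1$. They all then move to one point. Therefore the conditional expectation of $\frac1K\sum_k(V_{s+\tau-1}^{(k)})^2$ is at least
$$
\beta^2\Big(1-\frac1K\Big)\operatorname{Var}(v_{s+\tau-1})\ge c\tau^2.\tag{12}
$$

*Step 4: the jumps create a gradient.* Orthogonality of the innovations in (6) gives
$$
\mathbb E\bar p_t^2\ge\frac1K\sum_{i<t}\beta^{2(t-1-i)}\mathbb EV_i^2 .
$$
For $i\le T/2$, the weights summed over $i<t<T$ are at least $c/\max\{a,1/T\}$. The first half of the run contains at least $R/4$ good rounds in expectation. Thus (12) gives $[\bar p]_2^2\ge cS^2$. By Hölder's inequality and (7),
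$$
[\bar p]_1\ge[\bar p]_2^3/[\bar p]_4^2\ge cS .
$$
This constant does not depend on $y$. Since $\bar u=\bar M-\bar p$, inequality (11) yields $[\bar u]_1\ge cS$ once $y_0$ is small enough.

*Step 5: enforcing the assumptions.* Every position is within $\tau$ of its value at the start of the round. By (7) and a union bound over rounds, the probability that any model leaves $[-\rho,\rho]^2$ is at most $CRS^4/\rho^4$, for $\rho\ge2\tau$. Choose $\rho=C'R^{1/4}S$ with $C'$ a large absolute constant. By Cauchy–Schwarz, the runs that stay in this box still contribute $cS$ to $[\bar u]_1$.

Replace $\xi uv$ by $\xi\theta(u)\theta(v)$. Here $\theta$ is smooth, equals the identity on $[-\rho,\rho]$, and satisfies $|\theta|\le2\rho$, $|\theta'|\le1$ and $|\theta''|\le2/\rho$. Runs inside the box are unchanged. The new loss $\widetilde F$ has mean-square smoothness constant at most $6$ and gradient variance at most $9\rho^2$.

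For stepsize $\eta$, use the loss $\gamma\eta^2\widetilde F(\cdot/\eta;\xi)$, where $\gamma=\min\{L/6,\ \sigma/(3\eta\rho)\}$. It satisfies Assumptions 1–3, and its initial gap is at most $\Delta$ for small $\omega$. Signs are invariant under positive scaling, so its trajectory is $\eta$ times the one analyzed. Its error is at least $c\gamma\eta S$, as claimed. ∎

**Lemma 5 (Short memory).** *If $R\ge1000$ and $aT\ge2000$, then*
$$
\mathcal E\ge c\min\Big\{L\eta T,\ \max\big\{\sigma\sqrt{a/K},\ \delta\min\{a\tau,1\}\big\}\Big\}.
$$

*Proof.* Let $0<g\le L\eta T$ and $\mu=g/(\eta T)\le L$. Take $f=\mu u^2/2$ and $u_0=0$. The sample gradients will be $\mu u+\zeta$, with $\zeta$ independent of $u$. The momentum is then $\mu u_t^{(k)}+b_t^{(k)}$, where $b_{t+1}=\beta b_t+a\zeta_{t+1}$, averaged at synchronizations. Suppose the following holds:

$(\ast)$ In every round starting at or after $T/500$, the expected fraction of pairs $(t,k)$ with $b_t^{(k)}\ge g$ is at least $8/15$.

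We have $\mu|u_t^{(k)}-\bar u_t|\le2g/R\le g/2$. So a node with $b_t^{(k)}\ge g$ steps to the left unless $|\mu\bar u_t|\ge g/2$. By Markov's inequality, the expected number of such exceptional times is at most $2T\,\mathrm{Err}/g$. Therefore
$$
\mathbb E\bar u_t\le\eta\Big(-\frac t{15}+2\Big(\frac T{500}+2\tau\Big)+\frac{4T\,\mathrm{Err}}g\Big).
$$
Multiply by $\mu$ and average over $t$. This gives $-\mathrm{Err}\le-g/40+4\,\mathrm{Err}$, so $\mathrm{Err}\ge g/200$. It remains to realize $(\ast)$ in two ways.

*Using heterogeneity.* Let $j=\lfloor K/3\rfloor\ge K/5$. Set $\zeta=\delta/2$ on $K-j$ nodes and $\zeta=-(K-j)\delta/(2j)$ on the others. These values have mean zero and mean square at most $\delta^2$. At local time $\ell$, we have $b=(1-\beta^\ell)\zeta$. At least $2/3$ of the nodes have $\zeta=\delta/2$, and at least $4/5$ of the local times satisfy $\ell\ge\lfloor\tau/5\rfloor\ge\tau/10$. Hence $(\ast)$ holds for $g\le\delta\min\{a\tau,1\}/40$.

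*Using noise.* Let $\zeta=2g(1-X/\pi)$, where $X$ is Bernoulli with mean $\pi=a/(20K)$. Its variance is at most $\sigma^2$ if $g\le\frac\sigma9\sqrt{a/K}$. The quantity $2g-b_t^{(k)}$ is a fixed convex combination of the past variables $2gX/\pi$.

Let $t\ge\lceil3/a\rceil$. With probability at least $4/5$, the variables from the last $\lceil3/a\rceil$ steps vanish on all nodes. The older variables have total weight at most $e^{-3}$, so their contribution exceeds $g$ with probability at most $2e^{-3}<0.1$. Thus $\mathbb P(b_t^{(k)}\ge g)\ge0.7$. Since $T/500\ge4/a$, this proves $(\ast)$. ∎

**Lemma 6 (Large stepsize).** *For all parameters, $\mathcal E\ge cL\eta\tau$. The hard instance gives every node the same distribution.*

*Proof.* By rescaling, take $\eta=1$. Put $h=\lfloor(\tau-1)/2\rfloor\ge2$. We prescribe lattice paths from the origin with $u_t=t$. In each round, $v$ first makes $\tau-2h\in\{1,2\}$ upward steps and reaches a *fork*. It then makes either $h$ upward steps followed by $h$ downward steps, or the reverse. The two branches enclose a diamond and meet at the end of the round.

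Choose smooth compactly supported functions $F,G$ with the following gradients at the finitely many points of these paths:

- $\partial_uF=-1$ at every point.
- $\partial_vF=-1$ before a forced upward step, $+1$ before a forced downward step, and $0$ at a fork.
- $\nabla G=(0,g_t)$ when $u=t$, where $g_0=0$ and $g_t-\beta g_{t-1}=3^{t-T-1}$.

Use the loss $\omega(F+\xi G)$, with $\xi$ a uniform sign and $\omega>0$ small. Along the paths, the estimator is exact in the coordinate $u$. Its error in $v$ has absolute value less than $\omega$. At a fork, the newest innovation exceeds the sum of all earlier ones, so the error has the sign of the node's newest sample. By induction, the nodes follow the paths and choose their branches independently and uniformly.

Fix a smooth function $b\ge0$, compactly supported in the open unit $\ell_1$ ball, with Hessian norm at most $1/2$. We can arrange $\|\nabla b\|\ge c$ on the $\ell_1$ ball of radius $7/8$. For each diamond, with center $w_r$, add $Lh^2b((w-w_r)/h)$ to the loss. These terms have disjoint supports and vanish near the paths, so the trajectories are unchanged. For small $\omega$, all assumptions hold.

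By Chebyshev's inequality and $K\ge3$, the mean of the $K$ branch signs has absolute value at most $3/4$ with probability at least $11/27$. On this event, the averaged model lies in the $7/8$-scaled diamond whenever it is between $h/2$ and $3h/2$ steps past the fork. Its gradient there has norm at least $cLh-O(\omega)$. These times form a constant fraction of the round. ∎

**Proof of Theorem 1.** Put $y_\star=(\epsilon_1/\epsilon_\star)^4\le1$. The definitions give
$$
\frac{\sigma\sqrt{y_\star}}{K\sqrt\tau}=\frac{\epsilon_2^3}{\epsilon_\star^2},\qquad\frac{\delta y_\star}K=\frac{\epsilon_3^5}{\epsilon_\star^4}.\tag{13}
$$

*Upper bound.* Each local model is within $2\hat\eta(\tau-1)$ of the mean. Its displacement is at most $\hat\eta$ at a local step and at most $(2\tau-1)\hat\eta$ at a synchronization. So Lemma 1 applies with $\Gamma=4\tau-3$.

The stated parameters satisfy $\Delta/(\hat\eta T)=\epsilon_\star$, $L\hat\eta\tau=\epsilon_\star\sqrt{y_\star}$ and $Ka\tau=y_\star$. By (13), every term in the brackets of (4) is at most $2\epsilon_\star$.

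*Lower bound.* Set $C_0=2000/y_0$. Choose $R_0$ so that
$$
\epsilon_\star\le\sqrt{L\Delta},\qquad\epsilon_\star\le\sigma R^{-1/4},\qquad Ry_\star\ge C_0K.\tag{14}
$$
The first two conditions hold for large $R$ because each $\epsilon_i$ decays at least as fast as $R^{-1/3}$, uniformly in $K$ and $\tau$. For the third, according as $\epsilon_\star$ equals $\epsilon_1$, $\epsilon_2$ or $\epsilon_3$, the ratio $Ry_\star/K$ is at least
$$
R/K,\qquad(L\Delta/\sigma^2)^{2/3}R^{1/3},\qquad\text{or}\qquad(L\Delta/\delta^2)^{2/5}R^{2/5}.
$$
The last estimate uses $K\le R$.

By Lemma 2, it suffices to prove $\mathcal E\ge c\epsilon_\star$ for all planar parameters. If $\eta T\le\Delta/(2\epsilon_\star)$, this is Lemma 3. Otherwise,
$$
L\eta\tau\ge\tfrac12\epsilon_\star\sqrt{y_\star},\qquad L\eta T\ge\tfrac12\epsilon_\star,
$$
and one of three cases applies.

1. If $\epsilon_\star=\epsilon_1$, then $y_\star=1$, and Lemma 6 gives the claim.
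2. If $Ka\tau\le y_0y_\star$, then $y=\max\{Ka\tau,K/R\}\le y_0y_\star$ by (14). Lemma 4 gives the claim.
3. Otherwise, $Ka\tau>y_0y_\star$ and $\epsilon_\star\in\{\epsilon_2,\epsilon_3\}$. By (14), $aT\ge2000$. By (13), either $\sigma\sqrt{a/K}\ge\sqrt{y_0}\,\epsilon_\star$ or $\delta\min\{a\tau,1\}\ge y_0\epsilon_\star$. Lemma 5 gives the claim. ∎

## Appendix B. Proof of Theorem 2

We have $\|Y_s^{(k)}-\bar W_s\|_F\le2\hat\eta\tau$ and $\|W_{s+\ell}^{(k)}-\bar W_{s+\ell}\|_F\le2\hat\eta\ell$. Thus (3) gives $\|P_t^{(k)}-\bar W_t\|_F\le2\hat\eta\tau$. At every time $t$ in the round starting at $s$, including the last,
$$
P_{t+1}^{(k)}-P_t^{(k)}=-\eta\,\mathrm{Orth}(M_t^{(k)})-\tau^{-1}\big(Y_s^{(k)}-\bar W_s\big).
$$
This has norm at most $3\hat\eta$, so Lemma 1 applies with $\Gamma=9$.

Let $\epsilon=\max\{\epsilon_1,(L\Delta(\sigma+\delta)/(KT))^{1/3}\}$ and $y=(\epsilon_1/\epsilon)^4\le1$. Choose
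$$
\hat\eta=\frac\Delta{T\epsilon},\qquad a=\frac y{K\tau^2},\qquad B_0=\Big\lceil\frac{\sigma^2}{K\epsilon^2}\Big\rceil .
$$
Then $L\hat\eta\tau=\epsilon\sqrt y$. The first three terms and the last term in (4) are each at most $3\epsilon$. Each remaining term is at most
$$
\frac{(\sigma+\delta)\sqrt y}{K\tau}=\frac{L\Delta(\sigma+\delta)}{KT\epsilon^2}\le\epsilon .\qquad∎
$$

## Appendix C. Proof of Theorem 3

Give half of the nodes the label $\chi_k=1$ and the other half $\chi_k=-1$. Put $J=\eta a\tau^2$. The hypotheses imply $J\le a\tau\le1/C_1$ and $R\ge C_1^2$. Both instances below have $f(w)=w^2/4$ and $W_0=0$.

**Lemma 7 (Included jump).** *Under (A) or (B), some instance has squared error at least $c\eta^2a\tau^3/K$.*

*Proof.* Use the sample gradients
$$
\tfrac12w+\chi_k+\tfrac12(\xi_1\cos w+\xi_2\sin w),
$$
where $\xi_1,\xi_2$ are independent uniform signs. They satisfy the assumptions. The noise enters (1) through mutually orthogonal martingale differences $\nu_t^{(k)}$. For an old point $w$ and a new point $w'$, the conditional variance is
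$$
\tfrac14|e^{\mathrm iw'}-\beta e^{\mathrm iw}|^2.\tag{15}
$$
Apart from these innovations, the recursion is affine. Let $\mathcal V=\frac1K\sum_k\sum_{1\le t\le T/2+1}\mathbb E(\nu_t^{(k)})^2$. We first prove $\mathcal V\ge cRJ^2$.

Pair each positive node with a negative node. Within a round, let $D_\ell$ be half the difference of their models, with $D_\tau$ taken before averaging. Write half the difference of their momenta as $D_\ell/2+b_\ell$. Then $D_0=b_0=0$, and
$$
D_{\ell+1}=(1-\eta/2)D_\ell-\eta b_\ell,\tag{16}
$$
while $b_{\ell+1}=\beta b_\ell+a$ plus half the difference of the innovations. Under (B), $b_1$ has the additional term $-\beta D_\tau^{\rm prev}/2$ from the preceding round.

By induction over rounds, $-2J\le\mathbb ED_\ell\le0$ and $\mathbb Eb_\ell\ge1-\beta^\ell\ge a\ell/2$. Let $D$ denote $D_{\tau-1}$ under (A) and $D_\tau$ under (B). Since $(1-\eta/2)^\tau\ge1/2$, there is an absolute $c_2>0$ with
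$$
c_2J\le-\mathbb ED\le2J .
$$
Each innovation of the pair enters $D$ with a coefficient of absolute value at most $2^{-i}$, where $i\ge0$ is its age in rounds. Hence the sum of $\operatorname{Var}(D)$ over the first $\lfloor R/2\rfloor$ rounds, averaged over pairs, is at most $C\mathcal V$.

Suppose $\mathcal V\le c_3RJ^2$ for a sufficiently small absolute $c_3$, since otherwise the claim holds. By Chebyshev's inequality, $c_2J/2\le|D|\le3J$ with average probability at least $1/2$ over these rounds and pairs. At the jump, the two nodes have the same new point, and their old points differ by $2D$. By (15) and the triangle inequality, their innovation variances sum to at least
$$
\tfrac18\beta^2|e^{2\mathrm iD}-1|^2\ge cJ^2 .
$$
So $\mathcal V\ge cRJ^2$ in this case too.

Now put $e_t=\bar M_t-\bar W_t/2$. Under both conventions,
$$
e_t=\beta e_{t-1}+\bar\nu_t,\qquad\bar W_{t+1}=(1-\eta/2)\bar W_t-\eta e_t .
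$$
The coefficient of $\bar\nu_t$ in $f'(\bar W_{t+j})$ has absolute value at least $\beta^j(1-(1-\eta/2)^j)$. This is at least $c$ for $1/a\le j\le2/a$. By orthogonality and $aT\ge C_1$, the squared error is at least
$$
\frac{c\mathcal V}{KaT}\ge\frac{cJ^2}{Ka\tau}=\frac{c\eta^2a\tau^3}K .\qquad∎
$$

**Lemma 8 (Skipped jump).** *Under (C), some noiseless instance has squared error at least $c\eta^2\tau^2$.*

*Proof.* Use the gradients $w/2+\chi_k(1/2+\kappa\theta(w))$. Here $\theta$ clips to $[-1,1]$, and $\kappa\le1/4$ is a small absolute constant. The assumptions hold.

The two groups of nodes are at $w_t\pm D_t$, with $D_t=0$ after averaging. While they remain in $[-1,1]$, their mean gradient is $w_t/2+\kappa D_t$. Put
$$
e_t=\bar M_t-w_t/2-\kappa D_t,\qquad z_t=w_t/2+e_t .
$$
At a synchronization time $t>0$, let $\widehat D_t$ be the value of $D_t$ before averaging. At other times, let $\widehat D_t=0$. Convention (C) gives $e_0=z_0=0$ and
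$$
e_{t+1}=\beta e_t+\kappa\widehat D_{t+1},\qquad z_{t+1}=\Big(1-\frac\eta2\Big)z_t-\frac{\eta\kappa}2D_t-ae_t+\kappa\widehat D_{t+1}.\tag{17}
$$
Within the round starting at $s$, equation (16) holds with
$$
b_\ell=(1-\beta^\ell)\big(\tfrac12+\kappa w_s\big)+\kappa(w_{s+\ell}-w_s).\tag{18}
$$

We prove by induction on time that $a\ell/8\le b_\ell\le a\ell$ and that the models remain in $[-1,1]$. As long as this holds, (16) gives $|D_t|\le J$, and $-J\le\widehat D_t\le-cJ$ at synchronizations. Hence
$$
|e_t|\le\frac{\kappa J}{1-\beta^\tau}\le2\kappa\eta\tau .
$$
The last three terms in the recursion for $z$ then have total absolute value at most $4\kappa J$ per round. Its homogeneous part contracts by a factor $1-c\eta\tau$ per round. Therefore $|z_t|\le C\kappa a\tau$. It follows that
$$
|w_t|\le C\kappa,\qquad|w_{t+1}-w_t|=\eta|z_t+\kappa D_t|\le C\kappa a .
$$
For small $\kappa$, the next models lie in $[-1,1]$. Substituting these bounds and $a\ell/2\le1-\beta^\ell\le a\ell$ into (18) closes the induction.

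All the increments $\kappa\widehat D_t$ in (17) have the same sign. For $t\ge2/a$, at least $c/(a\tau)$ of them occurred during the last $2/a$ steps. Thus $|e_t|\ge c\kappa J/(a\tau)=c\kappa\eta\tau$, and
$$
|f'(w_t)|=|z_t-e_t|\ge\kappa\tau(c\eta-Ca)\ge c\eta\tau,
$$
because $a\le\eta/C_1$. These times make up at least half of the run. ∎

**Proof of Theorem 3.** Take the function of Lemma 3 with $g^2=1/(2\eta T)\le1$. Under all three conventions, the Euclidean iterates travel a distance at most $\eta gT=1/(2g)$. Their squared gradient therefore stays equal to $1/(2\eta T)$. The supremum over $\mathcal P$ is at least the larger of this value and the bound from Lemma 7 or Lemma 8, and hence at least half their sum. ∎
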